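# Crowd Vetting with Short Messages: Tight Bounds on the Rounds Needed to Reject Spoofed Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowd vetting exposes spoofed robots in few rounds by pooling noisy trust observations, but it counts the broadcast of a whole trust vector as one round. We determine what a crowd can achieve when a round carries $B$ bits. Consider a $\tau$-triangular network with at most $n$ identities and degree at most $d$, and let $\Lambda=d\log n/(\tau B)$. We assume public coins, failure probability $1/n$, $\log^6 n\le\tau\le d/2$, and $O(\tau)$ real (undetectable or legitimate) neighbors per robot.

On complete graphs with fixed observation quality, the optimal number of rounds is $\Theta(\log(2+\Lambda))$ for every $B\ge1$. At a constant attack ratio, one-bit messages therefore take $\Theta(\log\log n)$ rounds.

If observations follow fixed known laws $P,Q$ of full support on a finite alphabet, we also find the leading constant. For $B\ge\log^6n$ and superpolylogarithmic $\Lambda$, the worst-case optimum over all the networks above is

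$$(1+o(1))\,\sup_{s>0}\frac{\log\Lambda-s^{-1}\log\tau}{D_{1+s}(P\|Q)},$$

where $D_{1+s}$ is the Rényi divergence. For polylogarithmic $B$ in this range, a polynomial-time algorithm attains it. The lower bounds apply to all interactive algorithms.

## I. Introduction

This paper asks how long a robot team needs to recover from a Sybil attack when its packets have a fixed size. In such an attack, a few adversaries transmit under many identities. Each received packet gives a noisy physical indication of whether its sender is spoofed [2]. Robots that rely only on their own indications need $\Theta(\log n)$ rounds to classify $n$ identities. A flock that is being pushed away from its target may not have that long.

Mallmann-Trenn, Cavorsi and Gil [1] proposed *crowd vetting* to shorten this delay. In their algorithm, *FindSpoofedRobots*, robots observe briefly, exchange trust vectors, and take majorities over the neighbors they trust. In a large team with a constant ratio of spoofed to legitimate robots, a constant number of rounds suffices.

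One of those rounds, however, carries a bit for every neighbor. With $d$ neighbors and $B$-bit packets it lasts $d/B$ rounds, and in that time the robots might have finished without consulting anyone. Moreover, the lower bound in [1] covers only algorithms that share nothing. This leaves open how much time collaboration can really save, and what the robots should tell each other.

### A. Contributions

Let $\tau$ be the least surplus of legitimate robots over hidden adversaries in a common neighborhood. The answer is governed by the *load*

$$\Lambda=\frac{d\log n}{\tau B}.\tag{1}$$

It compares the $\log n$ reports needed on each of $d$ identities with the $\tau B$ bits that the crowd sends per round. Our algorithms use public coins. They assume $\log^6n\le\tau\le d/2$ and that each legitimate robot has $O(\tau)$ neighbors that are legitimate or hidden. The number of spoofed neighbors is limited only by $d$.

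1. **Every bandwidth (Theorem 1).** On complete graphs, under the observation model of [1], the optimum is $\Theta(\log(2+\Lambda))$ rounds. Constant time is possible exactly when $\tau B=\Omega(d\log n)$. At a constant attack ratio, each robot needs to send only $O(\log\log n)$ bits in total.

2. **The exact constant (Theorem 2).** For known observation laws, $B\ge\log^6n$ and superpolylogarithmic load, we determine the worst-case optimum over $\tau$-triangular networks up to a factor $1+o(1)$. For binary observations with bias $\varepsilon$ and a large enough crowd, it is about $\log\Lambda/(4\varepsilon)$ for small $\varepsilon$. The bound in [1] is at least $\log(d/\tau)/\varepsilon^2$.

3. **A lower bound for collaborating robots (Theorem 3).** One inequality gives both converses. It allows arbitrary interaction and computation, and it holds even if the team only has to count its members.

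The algorithm behind Theorem 2 departs from the exchange of best guesses. At first, a robot names only the few neighbors for which it happened to receive exceptionally strong evidence.

## II. Related Work

Trust observations derived from wireless signals originate in [2]. Crowd vetting [1] was extended to moving robots in [3] and, in a related form, to directed graphs in [4]. All three exchange full trust vectors. Corruption detection [5], [6] also classifies agents from peer reports, but sends the reports to a central authority.

Our algorithms use ideas from several sources. Selecting among untrusted candidates with a small trusted sample is the idea of semi-verified learning [7], [8]. Following chains of endorsements is common in Sybil defenses such as [9]. That rare extreme observations can carry the useful evidence is familiar from sparse mixture detection [10].

The $\log\log n$ bound parallels the noisy broadcast problem, where Gallager's protocol [11] is optimal for learning all inputs [12]. Our use of small groups and parity checks follows Gallager. In that problem all senders cooperate and all messages are noisy. Here messages arrive intact, but most senders may lie.

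Our lower bound builds on work about finding one biased coordinate under communication constraints [13] and on distributed data processing inequalities [14]. Fixing all but one column of a planted structure appears in [15]. Broadcast lower bounds for planted cliques and bicliques, with no lying players, appear in [16], [17]. For an exact constant, we need to truncate the likelihood ratio at a level set by the size of the crowd, and then to attain that level against a malicious majority.

## III. Problem Formulation

Robots communicate over a known undirected graph on at most $n$ identities. The neighborhood $\mathcal N_i$ contains $i$. The identities are divided into three fixed, unknown sets: legitimate robots $L$, hidden adversaries $H$, and detectable adversaries. We call the detectable adversaries *spoofed* and the members of $R=L\cup H$ *real*. Write

$$R_i=\mathcal N_i\cap R,\qquad L_{ij}=\mathcal N_i\cap\mathcal N_j\cap L,\qquad H_{ij}=\mathcal N_i\cap\mathcal N_j\cap H.$$

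**Definition 1 (Round).** In a round, every identity broadcasts one $B$-bit message to its neighbors, and every legitimate robot obtains one observation of each neighbor.

**Definition 2 (Instance).** Fix a constant $K\ge2$, and let $\log^6n\le\tau\le d/2$ and $d\le n$. In an *instance*, every legitimate robot $i$ satisfies

$$|\mathcal N_i|\le d,\qquad |R_i|\le K\tau,\qquad |L_{ij}|-|H_{ij}|\ge\tau\quad\text{for all }j\in\mathcal N_i.$$

The last condition is the $\tau$-triangularity of [1]. The robots know $n,d,\tau$ and $K$.

### A. Model of Threat Detection

All observations are independent. We consider two models for their laws. The first is that of [1].

**Assumption 1 (Unknown links).** Observations lie in $[0,1]$. Their mean is at least $1/2+\varepsilon$ for a real sender and at most $1/2-\varepsilon$ for a spoofed sender, where $\varepsilon\in(0,1/2)$ is fixed and known.

**Assumption 2 (Known links).** Observations have law $P$ for a real sender and $Q$ for a spoofed sender. The laws $P\ne Q$ are fixed and known, and have full support on a finite alphabet.

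The adversary controls every identity outside $L$ and knows $L$. It hears all messages, including those of the current round, before choosing its own. It does not see the observations or private coins of legitimate robots. The algorithm may toss public coins in any round, and the adversary sees them once they are tossed.

**Problem 1.** Find the least number of rounds $r^*$ for which some algorithm has the following guarantee. On every instance and against every adversary, all legitimate robots $i$ output $R_i$ with probability at least $1-1/n$.

Logarithms are natural, $g=\log n$, and $n$ is sufficiently large. Constants may depend on $K$ and on the observation model. An *opinion with error $\zeta$* is a guess about one neighbor, made from fresh observations, that is wrong with probability at most $\zeta$. By Hoeffding's inequality, a robot can form independent opinions about all its neighbors in $O(\log(1/\zeta))$ rounds. Under Assumption 1 the bound is $O(\varepsilon^{-2}\log(1/\zeta))$. A robot simulates observations of itself as those of a real sender.

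## IV. Algorithms

### A. An Algorithm for Every Bandwidth

*RingVetting* runs on the complete graph with $d$ identities. For large constants $C_0,C_1$, set

$$\kappa=\frac1{8K},\quad N=C_0g,\quad G=\Big\lfloor\frac\tau N\Big\rfloor,\quad b=\Big\lceil\frac{3Nd}\tau\Big\rceil,\quad \zeta=\frac{\kappa}{10(2+\Lambda)^2},\quad t=\Big\lfloor\frac{2\zeta b}\kappa\Big\rfloor.$$

Let $W$ be the size of a Hamming ball of radius $5t$ in $\{0,1\}^b$, and let $w=\lceil\log_2W+C_1\log_2(d/\tau)\rceil$. We identify a subset of a group with its indicator vector, padded to length $b$.

**Algorithm 1: RingVetting**

1. Public coins place each identity independently in one of the groups $V_1,\dots,V_G$, indexed cyclically. They also give each identity $u$ an independent uniform linear map $h_u:\mathbb F_2^b\to\mathbb F_2^w$.
2. Each robot $u\in V_j$ forms opinions with error $\zeta$ about $V_{j+1}$. It broadcasts the image of its opinion vector under $h_u$.
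3. For $X\subseteq V_j$, define $\mathrm{Next}(X)\subseteq V_{j+1}$ as follows, resolving missing or ambiguous choices by a fixed rule.
   - Find $x$ of weight at most $3KN$ such that more than half of the messages from $X$ have a preimage within distance $t$ of $x$.
   - Replace each message from $X$ by a preimage within distance $3t$ of $x$.
   - Take the coordinatewise majority of these preimages.

   Let $F_j(X)$ be the union of the sets produced by $G$ successive applications of $\mathrm{Next}$.
4. Form opinions with error $1/10$ about everyone. Among the sets $F_1(X)$ with $|X|\le3KN$, let $\hat R$ be nearest to these opinions in Hamming distance.
5. Output the most frequent of the sets $F_j(\hat R\cap V_j)$, $j=1,\dots,G$.

### B. An Algorithm with the Optimal Constant

*NominateAndVote* runs on any instance under Assumption 2, with $B\ge g^6$. Its input is an observation time $r_0$. Let $\ell_r$ denote the likelihood ratio of $P$ to $Q$ for $r$ observations of one link. Set

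$$\Gamma=g^5\Lambda,\qquad p_0=P(\ell_{r_0}\ge\Gamma),\qquad p=\frac{g^3}{\tau},\qquad A=\frac{2(K+1)B}{g^3},\qquad \sigma=\frac{g^{3/2}}\tau.$$

A *nomination list* contains each flagged neighbor independently with probability $p/p_0$. Senders and receivers truncate lists to at most $A$ entries. Robot $i$ ignores names outside $\mathcal N_i$.

**Algorithm 2: NominateAndVote at robot $i$**

1. Observe for $r_0$ rounds. *Flag* each neighbor whose likelihood ratio is at least $\Gamma$.
2. Broadcast a newly drawn nomination list in each of $m$ rounds.
3. Compute a *jury* $J_i\subseteq\mathcal N_i$ by one of the two rules below.
4. Broadcast one more nomination list. Let the *shortlist* $Z_i$ be the union of these last lists over the members of $J_i$.
5. Form opinions with error $1/(10K)$. Newly tossed public coins *assign* each identity to each of its neighbors independently with probability $\sigma$. Broadcast the names of those $v\in Z_i$ to which $i$ is assigned and of which its opinion is positive.
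6. Trust $v$ if most of the jurors in $J_i$ that are assigned to $v$ named it in step 5.

*Search rule.* Take $m=1$. For each $U\subseteq\mathcal N_i$ with $|U|\le2K\tau g^{-3/2}$, let $F(U)$ consist of the identities nominated by at least $g^{3/2}/2$ members of $U$. Form opinions with error $1/10$, and let $J_i$ be the nearest set $F(U)$.

*Chain rule (for $B=\lceil g^6\rceil$).* Take the least $m\ge2$ with $p_0(g^3/8)^{m-1}\ge1/4$. Let $T_0$ be the set flagged by $i$. Let $T_j$ be the union of the $j$th lists of the members of $T_{j-1}$. Put $\bar T=2(K+2)\tau p_0A^m$ and form opinions with error $\tau/(20\bar T)$. Let $J_i$ consist of the members of $T_m$ with a positive opinion.

### C. Algorithm Intuition

In RingVetting, legitimate robots in a group hold nearly the same opinion vector, so short hashes suffice to recover most of these vectors together. The real members of one group thus determine the real members of the next. Guessing a single group determines the whole team, which leaves few enough candidates for a robot to test on its own.

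In NominateAndVote, a robot may flag only a tiny fraction of its real neighbors. That is enough, because each real identity has at least $\tau$ legitimate observers. The nominations shrink the set of plausible identities until an ordinary vote fits into one packet.

## V. Theoretical Analysis

This section states the guarantees and the matching lower bound. The proofs are in the Appendix.

### A. Trust Analysis

**Theorem 1.** *Under Assumption 1, for instances on the complete graph with $d$ identities and for every $B\ge1$,*

$$r^*=\Theta(\log(2+\Lambda)).$$

*RingVetting uses $O(\varepsilon^{-2}\log(2+\Lambda))$ rounds. It runs in polynomial time if $d=O(\tau)$.*

For the exact constant, write $D_{1+s}=s^{-1}\log\sum_xP(x)^{1+s}Q(x)^{-s}$. As $s$ grows, this increases from the Kullback–Leibler divergence $D_1$ to $D_\infty=\max_x\log(P(x)/Q(x))$. Define

$$\rho(x)=\sup_{s>0}\frac{\log x-s^{-1}\log\tau}{D_{1+s}}.\tag{2}$$

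For $x\ge1$ and $y\ge z>0$, the definition gives

$$\frac{\log x}{D_\infty}\le\rho(x)\le\frac{\log x}{D_1},\qquad 0\le\rho(y)-\rho(z)\le\frac{\log(y/z)}{D_1}.\tag{3}$$

**Theorem 2.** *Under Assumption 2, suppose that $B\ge\log^6n$ and $\log\Lambda/\log\log n\to\infty$. Then, over all instances,*

$$r^*=(1+o(1))\,\rho(\Lambda).$$

*NominateAndVote attains this bound. If $\log B=o(\log(d/\tau))$, it does so in polynomial time. The optimum has the same asymptotics if the allowed failure probability is $1/100$.*

### B. Examples

Consider the complete graph with $d=n$ and $\tau=\Theta(n)$, which covers the running example of [1]. Table I compares Theorem 1 with the baseline that shares nothing, and with FindSpoofedRobots when its vectors are sent uncompressed.

**Table I. Rounds at a constant attack ratio.**

| Bits per round | Baseline | FindSpoofedRobots | Optimum |
|---|---|---|---|
| $1$ | $\Theta(\log n)$ | $\Theta(n)$ | $\Theta(\log\log n)$ |
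| $\log n$ | $\Theta(\log n)$ | $\Theta(n/\log n)$ | $\Theta(1)$ |
| $n$ | $\Theta(\log n)$ | $\Theta(1)$ | $\Theta(1)$ |

Next let $P$ and $Q$ be Bernoulli with means $1/2\pm\varepsilon$. Then $D_\infty=\log\frac{1+2\varepsilon}{1-2\varepsilon}\ge4\varepsilon$ and $sD_{1+s}\ge sD_\infty-\log2$. Hence

$$\rho(\Lambda)=\frac{\log\Lambda}{\log\frac{1+2\varepsilon}{1-2\varepsilon}}\qquad\text{whenever}\qquad 0\le\frac{\log\Lambda}{D_\infty}\le\log_2\tau.$$

In this range the crowd is large enough that some robot sees an unbroken run of favorable observations of each real identity. At the other extreme, $\tau=\Lambda^{o(1)}$, we have $\rho(\Lambda)\sim\log\Lambda/D_1$, where $D_1=2\varepsilon D_\infty$. Formula (2) thus describes the passage from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$ as the crowd grows.

### C. Lower Bound for All Algorithms

**Theorem 3.** *Under Assumption 2 there are constants $c,C>0$ with the following property. Suppose an algorithm uses $r\ge1$ rounds and fails with probability at most $\delta\le1/100$ on the complete graph with $d$ identities, whenever $H=\emptyset$ and $|L|\in\{\tau,\tau+1\}$. Then, with $\Lambda_\delta=d\log(1/\delta)/(\tau B)$,*

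$$r\ge\rho(c\Lambda_\delta/r^2)\ge\rho(\Lambda_\delta)-C\log(r+1).$$

*This holds even if the algorithm only has to output $|L|$.*

The proof hides one additional legitimate robot among the spoofed identities. It charges all the evidence for that robot to the bits sent by the rest of the team.

The theorem also limits the two applications in [1]. The true adjacency matrix determines $|L|$, so computing it takes at least as long. And a flock that must finish vetting within $r$ rounds can do so with failure probability $1/n$ only if $d\log n=O(r^2\tau B\,e^{rD_\infty})$.

### D. Role of the Assumptions

The lower bound allows public coins and needs no hidden adversaries. The upper bounds use public coins to keep adversaries from concentrating their votes on one identity. They use $|R_i|\le K\tau$ to keep voting margins large and nomination lists short.

The exact constant relies on Assumption 2. Under Assumption 1, unusually good links could fill the lists and crowd out weaker ones, and we do not determine the constant. For large $B$, the search rule takes exponential time.

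## VI. Conclusion

Collaboration saves time even when a packet holds a single bit, and the load $\Lambda$ measures how much. We obtained the optimal order for every bandwidth on complete graphs. For known links and superpolylogarithmic load, with $B\ge\log^6n$, we obtained the optimal constant on $\tau$-triangular networks with $O(\tau)$ real neighbors per robot. Removing the public coins and finding the constant for unknown links remain open.

## Appendix

### A. Proofs

"With high probability" (w.h.p.) means with failure probability $O(n^{-5})$. Each algorithm relies on $O(n^2\log n)$ such events, so a union bound gives total failure probability below $1/n$.

**Proof of Theorem 3.**

*The instances.* Fix a set $L$ of $\tau$ identities. In world $0$, these are the legitimate robots. In world $v$, for $v\notin L$, the legitimate robots are $L\cup\{v\}$. All other identities are spoofed.

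Each spoofed identity runs the algorithm on invented observations, with law $P$ for senders in $L$ and law $Q$ for the other senders. The true observations of robot $v$ in world $v$ have this same law. Let $x_{uv}$ denote the $r$ observations that $u\in L$ makes of $v\notin L$. Worlds $0$ and $v$ differ only in the law of $(x_{uv})_{u\in L}$.

Fix a robot in $L$, and let $\mathcal E$ be the event that it outputs the answer that is correct in world $0$. Then $\mathbb P_0(\mathcal E)\ge1-\delta$ and $\mathbb P_v(\mathcal E)\le\delta$.

Let $\Pi$ consist of all coins, the observations of identities outside $L$, all messages, and the indicator of $\mathcal E$. Given the first two parts, $\Pi$ is determined by $\tau rB+1$ bits. Since the $x_{uv}$ are independent, in world $0$ their mutual informations satisfy

$$\sum_{u\in L}\sum_{v\notin L}I(x_{uv};\Pi)\le2\tau rB.\tag{4}$$

A value of $\Pi$ constrains the observations of each $u\in L$ separately. The observations of different robots in $L$ are therefore independent given $\Pi$.

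*Truncation.* Put $\Gamma=c\Lambda_\delta/r^2$. If $\Gamma<1$, then $\rho(\Gamma)\le0\le r$. So let $\Gamma\ge1$. We claim that

$$P(\ell_r>\Gamma)>1/\tau.\tag{5}$$

Suppose not. Let $f=\min(\ell_r,\Gamma)$ and $\mu=\mathbb E_Qf$, so that $1-1/\tau\le\mu\le1$. Define

$$\lambda_{uv}=\mathbb E_0[f(x_{uv})\mid\Pi]/\mu.$$

By conditional independence, $\prod_{u\in L}\lambda_{uv}$ is the density, relative to $\mathbb P_0$, of a probability law $\tilde{\mathbb P}_v$ on $\Pi$. Since $f\le\ell_r$,

$$\tilde{\mathbb P}_v(\mathcal E)\le\mu^{-\tau}\,\mathbb P_v(\mathcal E)\le4\delta.$$

Data processing for the event $\mathcal E$ gives

$$D(\mathbb P_0\|\tilde{\mathbb P}_v)\ge(1-\delta)\log\frac1{4\delta}-\log2\ge\frac12\log\frac1\delta.\tag{6}$$

*The cost in bits.* Since $\mathbb E_0\lambda_{uv}=1$, the left side of (6) equals

$$\sum_{u\in L}\mathbb E_0[\lambda_{uv}-1-\log\lambda_{uv}].$$

For $a\ge0$ and $\lambda\ge e^{-a}$ we have

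$$\lambda-1-\log\lambda\le(5+4a)(\sqrt\lambda-1)^2.\tag{7}$$

Indeed, put $z=\sqrt\lambda$. If $z\ge1/2$, the left side is at most $z^2-3+2/z=(z-1)^2(1+2/z)$. If $z<1/2$, it is at most $a$, while $(z-1)^2\ge1/4$. By full support, (7) applies to $\lambda_{uv}$ with $a=O(r)$.

Let $\nu$ be the conditional law of $x_{uv}$ given $\Pi$. The triangle inequality, followed by the bound of squared Hellinger distance by divergence, gives

$$\Big(\sqrt{\mathbb E_\nu f}-\sqrt\mu\Big)^2\le\sum_xf(x)\Big(\sqrt{\nu(x)}-\sqrt{Q^{\otimes r}(x)}\Big)^2\le\Gamma\,D(\nu\|Q^{\otimes r}).$$

Hence $\mathbb E_0(\sqrt{\lambda_{uv}}-1)^2\le2\Gamma\,I(x_{uv};\Pi)$. Sum (6) over the at least $d/2$ choices of $v$, and apply (7) and (4):

$$\frac d4\log\frac1\delta\le C'r^2\,\Gamma\,\tau B=C'c\,d\log\frac1\delta.$$

This is false for small $c$, which proves (5).

Finally, Markov's inequality and (5) give $1/\tau\le\Gamma^{-s}e^{srD_{1+s}}$ for every $s>0$. That is, $r\ge\rho(\Gamma)$. The second inequality of the theorem follows from (3). ∎

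Both algorithms use the following selection step.

**Lemma 1.** *Let $\mathcal F$ be a family of subsets of $\mathcal N_i$ that contains $R_i$. After $\mathcal F$ is fixed, let robot $i$ form opinions with error $1/10$. W.h.p., the member of $\mathcal F$ nearest to these opinions differs from $R_i$ in at most $4(\log|\mathcal F|+5g)$ places.*

*Proof.* A set that differs from $R_i$ in $k$ places is at least as near as $R_i$ only if at least half of those $k$ opinions are wrong. By Hoeffding's inequality, this has probability at most $e^{-k/4}$. Take a union bound over $\mathcal F$. ∎

**Proof of Theorem 1.**

*Lower bound.* Bernoulli observations with means $1/2\pm\varepsilon$ satisfy both assumptions. Theorem 3 with $\delta=1/n$, together with (3), gives $r^*+C\log(r^*+1)\ge\log\Lambda/D_\infty$. Also $r^*\ge1$. Thus $r^*=\Omega(\log(2+\Lambda))$.

*Rounds used by RingVetting.* We have $5t\le b/(2+\Lambda)^2$, and the binary entropy of $x$ is at most $2\sqrt x$. Since $b=O(\Lambda B)$,

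$$\log_2W\le\frac{2b}{2+\Lambda}=O(B).$$

Also $d/\tau\le\Lambda B$. Sending a hash therefore takes $\lceil w/B\rceil=O(\log(2+\Lambda))$ rounds. Forming the opinions takes $O(\varepsilon^{-2}\log(2+\Lambda))$ rounds.

*The groups.* At least a fraction $1/2+4\kappa$ of $R$ is legitimate. For large $C_0$, Chernoff bounds show that w.h.p. each group has at most $b$ members and between $N/2$ and $3KN$ real members. Moreover, at least a fraction $1/2+3\kappa$ of its real members are legitimate. Fix such a partition.

*One decoding step.* Let $X=R\cap V_j$ and $x^*=R\cap V_{j+1}$. We show that w.h.p. $\mathrm{Next}(X)=x^*$, whatever the hidden adversaries send.

Let $o_u$ be the opinion vector of a legitimate robot $u\in V_j$. Given $o_u$, a fixed set of at most $W$ other vectors contains one with the same hash with probability at most

$$\xi=W2^{-w}\le(d/\tau)^{-C_1}.$$

Call $u$ *good* if $o_u$ is within distance $t$ of $x^*$ and no other vector within distance $5t$ of $x^*$ has the same hash. By Markov's inequality, $u$ fails to be good with probability at most $\kappa/2+\xi\le3\kappa/4$. These events are independent across robots. Thus, w.h.p.:

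- (a) at least $(1/2+2\kappa)|X|$ robots are good;
- (b) in each coordinate, at most $\kappa|X|$ legitimate robots have a wrong opinion.

By (a), $x^*$ meets the condition in the first part of step 3. Suppose some $x$ at distance more than $2t$ from $x^*$ also meets it. Then at least $2\kappa|X|\ge\kappa N$ robots $u$ have $o_u$ within distance $t$ of $x^*$ and also have a preimage within distance $t$ of $x$. That preimage differs from $o_u$.

For fixed $x$, this has probability at most $2^{3KN}\xi^{\kappa N}$. There are at most $(ed/\tau)^{3KN}$ choices of $x$. Since $d/\tau\ge2$, the union bound is at most $e^{-N}$ for large $C_1$.

So the chosen $x$ is within distance $2t$ of $x^*$. For a good $u$, the vector $o_u$ is within distance $3t$ of $x$. It is the only such preimage, since that ball lies within distance $5t$ of $x^*$. By (a) and (b), every coordinate receives at least $(1/2+\kappa)|X|$ correct votes. Hence $\mathrm{Next}(X)=x^*$.

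*The output.* It follows that $F_j(R\cap V_j)=R$ for every $j$. The family in step 4 therefore contains $R$, and it has size $e^{O(g^2)}$. By Lemma 1, $\hat R$ has $O(g^2)$ errors. There are $G=\Omega(g^5)$ groups, so $\hat R$ is correct on most of them, and step 5 outputs $R$.

If $d=O(\tau)$, then $b=O(\log n)$ and all the searches take polynomial time. ∎

For the remaining lemmas, assume the hypotheses of Theorem 2. Fix $\gamma>0$, write $\rho=\rho(\Lambda)$, and take $r_0=\lceil(1+\gamma)\rho\rceil$. By (3), $\log g=o(\rho)$.

**Lemma 2.** *For large $n$, $p_0\ge g^5/\tau$.*

*Proof.* Let $\mathcal I$ be the rate function in Theorem 4. By (3), $a_n=\log\Lambda/\rho$ lies in $[D_1,D_\infty]$. By (2), $\rho\,\mathcal I(a_n)\le\log\tau$. It suffices to consider subsequences along which $a_n$ converges to some $a$. Then $\log\Gamma/r_0\to a'=a/(1+\gamma)$.

If $a'<D_1$, the law of large numbers gives $p_0\to1$, while $g^5/\tau\le1/g$.

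Otherwise $D_1\le a'<a$. Convexity and $\mathcal I(D_1)=0$ give

$$\mathcal I(a')\le\frac{a'-D_1}{a-D_1}\,\mathcal I(a)<\frac{\mathcal I(a)}{1+\gamma}.$$

Theorem 4 now yields $p_0\ge e^{\Omega(\rho)}/\tau\ge g^5/\tau$. ∎

Under either jury rule, $m\le2+\log(1/p_0)/\log(g^3/8)$. Since $p_0\ge1/n$, we have $m\le g$. Since $p_0$ is positive and the alphabet is finite, $\log(1/p_0)=O(r_0)$. Hence $m=o(\rho)$.

**Lemma 3.** *W.h.p., no legitimate robot's list is truncated. Moreover, fix a legitimate robot $i$ and a nomination round. Condition on everything $i$ has seen and on all earlier untruncated lists. Then each legitimate $u\ne i$ draws each of its real neighbors for its new list with probability at least $p/2$, independently over pairs.*

*Proof.* A spoofed neighbor is flagged with probability at most $p_0/\Gamma$. The expected length of a list is therefore at most

$$K\tau p+\frac{dp}\Gamma=Kg^3+\frac B{g^3}\le\frac A2.$$

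A Chernoff bound gives the first claim.

The flags of $u$ affect other identities only through its lists, so the pairs remain independent under the conditioning. If $u$ drew $v$ earlier, then $v$ is flagged and is drawn again with probability $p/p_0\ge p$. Otherwise, $v$ is flagged with conditional probability at least $p_0(1-p/p_0)^m$. This is at least $p_0/2$, because $p/p_0\le g^{-2}$ and $m\le g$. ∎

**Lemma 4.** *Under either rule, w.h.p. $|J_i\triangle R_i|\le\tau/10$. Step 3 takes $o(\rho)$ rounds.*

*Proof.* *Search rule.* For the analysis, form $U$ by keeping each member of $L\cap\mathcal N_i$ with probability $g^{-3/2}$. W.h.p., $U$ has an allowed size. A real neighbor of $i$ receives at least $g^{-3/2}\tau p=g^{3/2}$ nominations from $U$ in expectation. A spoofed neighbor receives at most $Kg^{3/2}/\Gamma\le1$ in expectation.

By Chernoff bounds, w.h.p. $F(U)=R_i$, so the searched family contains $R_i$. The logarithm of its size is $O(\tau/\sqrt g)$. Lemma 1 gives $|J_i\triangle R_i|=o(\tau)$, using $O(1)$ rounds.

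*Chain rule.* Here $\Gamma\ge d/(2\tau)$, so $\mathbb E|T_0|\le(K+2)\tau p_0$. W.h.p., $|T_0|$ is at most twice this bound, and then $|T_m|\le\bar T$. The choice of $m$ gives $p_0(g^3/8)^{m-2}\le1$, and $A=O(g^3)$. Hence

$$\log(\bar T/\tau)=O(m+\log g)=o(\rho),$$

which bounds the number of rounds.

Put $\pi_0=p_0/2$ and $\pi_{j+1}=\min(1,\pi_jg^3)/8$. We claim that w.h.p., for every $j<m$,

$$|T_j\cap L_{iv}\setminus\{i\}|\ge\pi_j\tau\qquad\text{for all }v\in R_i.\tag{8}$$

For $j=0$ this is a Chernoff bound, since $p_0\tau\ge g^5$. Assume (8) for $j$. By Lemma 3, each $v\in R_i$ is drawn in round $j+1$ by a legitimate member of $T_j\setminus\{i\}$ with probability at least

$$1-e^{-\pi_jg^3/2}\ge2\pi_{j+1},$$

independently over $v$. A Chernoff bound in each set $L_{iv}\setminus\{i\}$ gives (8) for $j+1$.

By the choice of $m$, $\pi_{m-1}=1/8$. The last round thus misses a given real neighbor with probability at most $e^{-g^3/16}$, so w.h.p. $R_i\subseteq T_m$. The expected number of wrong opinions on $T_m$ is at most $\tau/20$, and w.h.p. there are at most $\tau/10$. ∎

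**Proof of Theorem 2.**

*Lower bound.* Apply Theorem 3 with $\delta=1/100$. Since $\Lambda/\Lambda_\delta\le g$, inequality (3) gives $\rho(\Lambda_\delta)=\rho-O(\log g)$. So at least $(1-o(1))\rho$ rounds are needed.

*The shortlists.* Condition on the conclusion of Lemma 4 for robot $i$. For each $v\in R_i$, the jury contains at least $\tau/2$ members of $L_{iv}\setminus\{i\}$. By Lemma 3, none of them draws $v$ in step 4 with probability at most $e^{-g^3/4}$. Thus, w.h.p.,

$$R_i\subseteq Z_i\qquad\text{and}\qquad|Z_i|\le(K+1)\tau A.$$

From now on, condition on these conclusions and on that of Lemma 4 for all legitimate robots.

*Message lengths.* A name takes $O(g)$ bits, so a nomination list takes $O(Ag)\le B$ bits. The assignments are drawn after the shortlists are fixed. W.h.p., a message in step 5 therefore contains $O(\sigma\tau A)=O(B/g^{3/2})$ names, and it also fits into one round.

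*The vote.* Fix a legitimate $i$ and $v\in\mathcal N_i$. A legitimate juror $u$ assigned to $v$ votes correctly whenever its opinion is correct, because $R_u\subseteq Z_u$.

Give each $u\in J_i\cap\mathcal N_v$ a score. The score is $0$ if $u$ is not assigned to $v$. It is $+1$ if $u$ is assigned, legitimate and has a correct opinion, and $-1$ otherwise. A positive total implies a correct decision, whatever the adversary sends.

The scores are independent. Their total has variance at most $(K+1)\sigma\tau$ and mean at least

$$\sigma\Big(|L_{iv}|-|H_{iv}|-\frac\tau{10}-\frac{2K\tau}{10K}\Big)\ge\frac{\sigma\tau}2.$$

By Bernstein's inequality, the decision is wrong with probability $e^{-\Omega(g^{3/2})}$.

*Rounds and computation.* The algorithm uses $r_0+m+o(\rho)=(1+\gamma+o(1))\rho$ rounds, and $\gamma>0$ was arbitrary. The search rule applies for every $B\ge g^6$.

If $\log B=o(\log(d/\tau))$, use only $\lceil g^6\rceil$ bits per round and apply the chain rule. This raises the load by a factor of at most $B$. By (3), it raises $\rho$ by $O(\log B)=o(\rho)$. Every step then takes polynomial time. ∎

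### B. Auxiliary Claims

We use the Hoeffding, Chernoff and Bernstein inequalities in their standard forms, and the following case of Cramér's theorem.

**Theorem 4 (Cramér; see [18, Ch. 2]).** *Under Assumption 2, let $\mathcal I(a)=\sup_{s\ge0}s(a-D_{1+s})$. On $[D_1,D_\infty]$, the function $\mathcal I$ is finite, continuous and convex, and it vanishes only at $D_1$. If $a_r\to a\in[D_1,D_\infty)$, then*

$$P(\log\ell_r\ge ra_r)=e^{-r\mathcal I(a)+o(r)}.$$
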